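\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\w}{\bm{w}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\db}{\bm{d}}
\newcommand{\mb}{\bm{m}}
\newcommand{\bb}{\bm{b}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\Xb}{\bm{X}}
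\newcommand{\Cd}{C_{d,\delta}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{A Short Proof of the Query Complexities of a Rank-Based
Zeroth-order Algorithm on Stochastic Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-based zeroth-order methods choose a search direction from the order of a few trial points.
For such a method on stochastic smooth functions, Ye (2025) stated the query complexities
$\cO(dLG_u^2/(\mu^2\varepsilon))$ in the strongly convex case and $\cO(dLG_u^2/\varepsilon^2)$ in the nonconvex case.
We derive both from one observation: the mean search direction lies in a fixed ball for every ranking rule,
and the true ranking pushes it close to the point of that ball opposite to the stochastic gradient.
The algorithm is therefore stochastic gradient descent with a small bias, and no good events are needed.
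For Ye's sample size and step sizes we obtain both convergence bounds with their stated constants.
One parameter has to change. We show that the bounds are false for the smoothing radius allowed in the original statements,
and we use a smaller radius, which costs no queries.
\end{abstract}

\section{Introduction}

Zeroth-order (ZO) optimization minimizes a function without access to its gradient.
In evolution strategies and in learning from human preferences, function values are often missing too,
and one observes only how several candidates compare.
The basic theoretical question is how well a direction built from such a ranking can stand in for a gradient.

On linear functions the answer is classical.
A rank-weighted sum of Gaussian vectors has mean proportional to the normalized gradient, with a coefficient given by normal order statistics.
This underlies the quality gain analysis of evolution strategies, for which \citet{akimoto} prove error bounds on convex quadratics.
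For pairwise comparisons, \citet{cai} estimate the normalized gradient by one-bit compressed sensing,
and \citet{lobanov} relate the mean comparison step to the normalized stochastic gradient.
\citet{tang} bound the inner product between the gradient and the mean of a rank-based estimator on smooth functions.
More recently, \citet{pan} study when a full ranking locates the gradient direction better than pairwise signs do.

The closest work is that of \citet{ye}, who analyzes Algorithm~\ref{alg} below on stochastic objectives
and states rates matching those of value-based ZO methods.
We know of no other proof of these rates.
The argument there passes through fifteen lemmas and seven families of events.
It compares two orderings of the samples, splits each sample along and across the stochastic gradient,
applies concentration to the accumulated transverse part, and solves a self-bounding recursion.

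The difficulty is that the oracle ranks a random function $f(\cdot;\xi)$, while progress is measured on its mean $f$.
A bound on the inner product of the direction with $\nabla f(\x;\xi)$ is then not enough, because the transverse part also affects $f$.
We show that the transverse part of the mean needs no separate analysis. The contributions are as follows.
\begin{itemize}
\item We prove the two main theorems of \citet{ye} from two short lemmas.
Lemma~\ref{lem:dir} bounds the whole bias of the direction by expanding a square, and Lemma~\ref{lem:dec} is the usual descent inequality.
The only outside inputs are the expected norm of a Gaussian matrix and tabulated means of normal order statistics.
\item The bounds hold without conditioning on any event and without a lower bound on the stochastic gradients.
The query complexities have smaller leading constants, and they already hold with four samples per iteration.
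\item The original theorems cannot be proved word for word.
Their good event has probability below $0.1$, and at their smoothing radius the convergence bounds fail on every event of probability at least $1/2$
(Appendix~\ref{app:counter}).
We therefore drop the event and take a smaller radius. Remark~\ref{rem:compare} gives the exact comparison.
\end{itemize}

\section{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. The problem is
\begin{equation}
\min_{\x\in\RR^d} f(\x)=\EE_\xi[f(\x;\xi)],\qquad\text{where } \EE_\xi[\nabla f(\x;\xi)]=\nabla f(\x)
\ \text{ and }\ f^*:=\inf f>-\infty .
\end{equation}
For the iterates $\x_t$ and samples $\xi_t$ of the algorithm, put $\g_t:=\nabla f(\x_t;\xi_t)$ and $\Delta_t:=\EE f(\x_t)-f^*$.

\begin{assumption}\label{ass:L}
The function $f$ and each $f(\cdot;\xi)$ are $L$-smooth. Here $F$ is called $L$-smooth if
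$|F(\y)-F(\x)-\ip{\nabla F(\x),\y-\x}|\le\frac L2\norm{\y-\x}^2$ for all $\x,\y$.
\end{assumption}

\begin{assumption}\label{ass:mu}
The function $f$ is $\mu$-strongly convex. We use only the standard consequence $\norm{\nabla f(\x)}^2\ge2\mu(f(\x)-f^*)$.
\end{assumption}

\begin{assumption}\label{ass:G}
$\EE\norm{\g_t}^2\le G_u^2$ for $t=1,\dots,T$.
\end{assumption}

\citet{ye} assumes $\EE_\xi\norm{\nabla f(\x;\xi)}^2\le G_u^2$ at every $\x$, which implies Assumption~\ref{ass:G}.
The weaker form matters, since no strongly convex function on $\RR^d$ satisfies the global one \citep{nguyen}.
Ye's further assumption $\norm{\nabla f(\x;\xi)}\ge G_\ell>0$ is not needed here.

\section{Algorithm Description}

Algorithm~\ref{alg} is the method of \citet{ye}.
It moves along the average of the best quarter of $N$ Gaussian perturbations minus the average of the worst quarter.

\begin{algorithm}[ht]
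\caption{Rank-based ZO algorithm \citep{ye}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} point $\x_1$, radius $\alpha>0$, sample size $N$ divisible by $4$, step sizes $\eta_t$.
\FOR{$t=1,\dots,T$}
\STATE Draw $\xi_t$ and $\ub_1,\dots,\ub_N\sim\cN(\bm0,\bm I_d)$, independently of each other and of the past.
\STATE Ask the oracle to rank the values $f(\x_t+\alpha\ub_i;\xi_t)$, with ties broken by any measurable rule.
\STATE Put $w_i=4/N$ for the $N/4$ smallest values, $w_i=-4/N$ for the $N/4$ largest, and $w_i=0$ otherwise.
\STATE Set $\db_t=\sum_i w_i\ub_i$ and $\x_{t+1}=\x_t+\eta_t\db_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \citet{ye}, the step sizes have the form $\eta_t=h_t\norm{\g_t}$ with deterministic $h_t>0$.

Let $\cW\subset\RR^N$ consist of the vectors with $N/4$ entries $4/N$, $N/4$ entries $-4/N$, and all other entries zero.
Then $\cW=-\cW$, and every member has squared norm $8/N$.
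Let $\Ub=[\ub_1,\dots,\ub_N]$. Since smaller values receive larger weights,
\begin{equation}\label{eq:argmin}
\db_t=\Ub\w,\qquad \w\in\operatorname*{arg\,min}_{\w'\in\cW}\ \sum_{i=1}^N w_i'\,f(\x_t+\alpha\ub_i;\xi_t).
\end{equation}
This is the only property of the ranking that the proof uses.

\section{Convergence Analysis and Query Complexities}

With $\Xb\sim\cN(\bm 0,\bm I_N)$, define
\begin{equation}
c:=\EE\max_{\w'\in\cW}\ip{\w',\Xb},\qquad
D:=(\sqrt d+\sqrt N)^2+1,\qquad
\kappa:=\begin{cases}2,&N<16,\\ 12/5,&N\ge16.\end{cases}
\end{equation}
Standard facts about Gaussians, recorded in Appendix~\ref{app:useful}, give
\begin{equation}\label{eq:facts}
\EE\norm{\Ub}^2\le D\qquad\text{and}\qquad \kappa+\tfrac1{500}\le c\le3 .
\end{equation}
Taking $\kappa=2$ throughout would give all the rates. The value $12/5$ serves only to match Ye's constant.

\subsection{Descent Direction}

The first lemma shows that the rescaled direction is a nearly unbiased estimate of $-c$ times the stochastic gradient.

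\begin{lemma}\label{lem:dir}
Let Assumption~\ref{ass:L} hold. Fix $\x_t=\x$ and $\xi_t=\xi$, and take expectations over $\Ub$ only.
Then $\g=\nabla f(\x;\xi)$ and $\mb=\EE\,\db_t$ satisfy
\begin{equation}
\big\|\,\norm{\g}\mb+c\,\g\,\big\|^2\le 8cL\alpha d\norm{\g}
\qquad\text{and}\qquad
\EE\norm{\db_t}^2\le\frac{8D}{N}.
\end{equation}
\end{lemma}

\begin{proof}
For a fixed $\vb\in\RR^d$, the vector $\Ub^\top\vb$ has the law of $\norm{\vb}\Xb$.
So $\ip{\vb,\mb}=\EE\ip{\w,\Ub^\top\vb}\le c\norm{\vb}$, however $\w\in\cW$ depends on $\Ub$. Taking $\vb=\mb$ gives
\begin{equation}\label{eq:ball}
\norm{\mb}\le c .
\end{equation}
By smoothness, $f(\x+\alpha\ub_i;\xi)=f(\x;\xi)+\alpha(\ip{\g,\ub_i}+r_i)$ with $|r_i|\le\frac{L\alpha}2\norm{\ub_i}^2$.
By \eqref{eq:argmin}, $\w$ minimizes $\ip{\w',\Ub^\top\g+\bm r}$ over $\w'\in\cW$.
Since $|w_i-w_i'|\le8/N$,
\[
\ip{\g,\db_t}=\ip{\w,\Ub^\top\g}\le\min_{\w'\in\cW}\ip{\w',\Ub^\top\g}+\frac8N\sum_{i=1}^N|r_i| .
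\]
Taking expectations and using $\cW=-\cW$, we get
\begin{equation}\label{eq:cap}
\ip{\g,\mb}\le-c\norm{\g}+4L\alpha d .
\end{equation}
Now expand the square and insert \eqref{eq:ball} and \eqref{eq:cap}:
\[
\big\|\,\norm{\g}\mb+c\,\g\,\big\|^2
=\norm{\g}^2\big(\norm{\mb}^2+c^2\big)+2c\norm{\g}\ip{\g,\mb}\le8cL\alpha d\norm{\g}.
\]
The second claim follows from $\norm{\db_t}^2\le\frac8N\norm{\Ub}^2$ and \eqref{eq:facts}.
\end{proof}

Inequality \eqref{eq:cap} has counterparts in \citet[Lemma~1]{tang} and \citet[Lemmas~3 and~4]{ye}.
The saving comes from pairing it with \eqref{eq:ball}, which has exactly the same constant $c$.
The latter is an analogue for rankings of the fact that half-spaces have the largest Gaussian first moment.
Deducing closeness from near-maximal correlation inside a ball is a familiar step in one-bit compressed sensing \citep{plan}.

From here on, the argument is the standard analysis of stochastic gradient descent \citep{nemirovski,ghadimi},
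with the bias absorbed by Young's inequality as in \citet{ajalloeian}.

\begin{lemma}\label{lem:dec}
Let Assumptions~\ref{ass:L} and~\ref{ass:G} hold, and put $\beta:=3000\,L\alpha dG_u$. Then
\begin{equation}\label{eq:dec}
\Delta_{t+1}\le\Delta_t-\kappa h_t\,\EE\norm{\nabla f(\x_t)}^2+\frac{4LG_u^2D}{N}\,h_t^2+\beta h_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bb_t=\norm{\g_t}\EE[\db_t\mid\x_t,\xi_t]+c\,\g_t$.
Lemma~\ref{lem:dir}, $c\le3$ and $\EE\norm{\g_t}\le G_u$ give $\EE\norm{\bb_t}^2\le24L\alpha dG_u=\beta/125$.
Smoothness of $f$, the identity $\EE[\g_t\mid\x_t]=\nabla f(\x_t)$ and the second bound of Lemma~\ref{lem:dir} give
\[
\Delta_{t+1}\le\Delta_t-c\,h_t\,\EE\norm{\nabla f(\x_t)}^2+h_t\,\EE\ip{\nabla f(\x_t),\bb_t}+\frac L2\,h_t^2\,G_u^2\,\frac{8D}N .
\]
It remains to use $\ip{\nabla f(\x_t),\bb_t}\le\frac1{500}\norm{\nabla f(\x_t)}^2+125\norm{\bb_t}^2$ and $c-\frac1{500}\ge\kappa$.
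\end{proof}

\subsection{Main Theorems and Query Complexities}

Each theorem first gives a bound for all $N$ and $\alpha$, and then specializes it to the form in \citet{ye}.
For that form, let $0<\delta<1$ and set
\[
\Cd:=d+2\log\frac1\delta,\qquad
U_s:=\frac{LG_u^2}{N\mu^2}\Big(\frac{3d}4+\frac32\log\frac1\delta+72\log\frac2\delta\Big),\qquad
R:=G_u\sqrt{\frac{\Delta_1L\Cd}{NT}} .
\]
Ye's bounds are $\max\{U_s,\Delta_1\}/T$ in the strongly convex case and $9R+\frac{16G_u^2}{NT}\log\frac2\delta$ in the nonconvex case.

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{ass:L}--\ref{ass:G} hold, and let $\eta_t=\norm{\g_t}/(2\mu t)$. For $T\ge4$,
\begin{equation}\label{eq:sc}
\EE f(\x_T)-f^*\le\frac1{\kappa-1}\cdot\frac{LG_u^2D}{N\mu^2T}+\frac{\beta}{2\mu}.
\end{equation}
For $T=2,3$ the same holds with $2$ in place of $1/(\kappa-1)$.
In particular, if $T\ge4$, $16\le N\le4\log\frac1\delta$ and $\alpha\le G_u/(750\mu dT)$, then
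\begin{equation}\label{eq:sc2}
\EE f(\x_T)-f^*\le U_s/T .
\end{equation}
\end{theorem}

\begin{proof}
Put $B=LG_u^2D/(N\mu^2)$ and $\rho=\beta/(2\mu)$. By \eqref{eq:dec} and Assumption~\ref{ass:mu},
\[
\Delta_{t+1}\le\Big(1-\frac\kappa t\Big)\Delta_t+\frac B{t^2}+\frac\rho t .
\]
The first term is nonpositive for $t=1,2$. Hence $\Delta_2\le B+\rho$, $\Delta_3\le\frac B4+\rho$, and
$\Delta_4\le\frac{13-3\kappa}{36}B+\rho\le\frac{B}{4(\kappa-1)}+\rho$.
If $\Delta_t\le\frac B{(\kappa-1)t}+\rho$ for some $t\ge4$, then
\[
\Delta_{t+1}\le\frac{B(t-1)}{(\kappa-1)t^2}+\rho\le\frac B{(\kappa-1)(t+1)}+\rho .
\]
This proves \eqref{eq:sc}.

For \eqref{eq:sc2}, note that $D\le\frac{21}{20}d+21N+1$, so $\frac D{\kappa-1}=\frac57D\le\frac34d+16N$.
The condition on $\alpha$ says that $\rho\le2N\cdot\frac{LG_u^2}{N\mu^2T}$. Finally, $18N\le72\log\frac1\delta$.
\end{proof}

\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{ass:L} and~\ref{ass:G} hold, and let $\eta_t=h\norm{\g_t}$ with $h>0$. For $T\ge1$,
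\begin{equation}\label{eq:nc}
\frac1T\sum_{t=1}^T\EE\norm{\nabla f(\x_t)}^2\le\frac{\Delta_1}{2hT}+\frac{2LG_u^2Dh}{N}+\frac\beta2 .
\end{equation}
In particular, if $h=\frac1{G_u}\sqrt{\frac{N\Delta_1}{TL\Cd}}$, $N\le4\log\frac1\delta$ and $\alpha\le R/(3000LdG_u)$, then
\begin{equation}\label{eq:nc2}
\frac1T\sum_{t=1}^T\EE\norm{\nabla f(\x_t)}^2\le9R .
\end{equation}
\end{theorem}

\begin{proof}
Sum \eqref{eq:dec} over $t\le T$, and use $\kappa\ge2$ and $\Delta_{T+1}\ge0$. This gives \eqref{eq:nc}.
Under the further conditions, $D\le4d+\frac43N+1\le4d+2N\le4\Cd$.
The three terms in \eqref{eq:nc} are then at most $R/2$, $8R$ and $R/2$.
\end{proof}

\begin{remark}\label{rem:compare}
These results compare with Theorems~1 and~2 of \citet{ye} as follows.
\begin{itemize}
\item \emph{Sample size.} Ye's corollaries take $N=\log(40T)/K$ with $K\approx0.404$, and $\delta=1/(20NT)$.
Rounded up to a multiple of four, this $N$ satisfies $16\le N\le4\log(40T)\le4\log\frac1\delta$ for $T\ge4$.
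So \eqref{eq:sc2} and \eqref{eq:nc2} apply, and they imply Ye's bounds.
In all other cases with $T\ge2$, Ye's hypotheses force $N\le2\Cd$ (Appendix~\ref{app:counter}), and thus $D\le7\Cd$.
With the same steps and radii, \eqref{eq:sc} and \eqref{eq:nc} then give $24U_s/T$ and $15R$, so only an absolute constant is lost.
\item \emph{Step sizes.} These are Ye's. In the nonconvex case we use the step from Ye's proof, since the statement there omits the factor $(L\Cd)^{-1/2}$.
\item \emph{Events.} Ye bounds an expectation given a good event.
Our expectations are over all the randomness, so the good event can be taken to be the whole probability space.
\item \emph{Radius.} Our conditions on $\alpha$ replace Ye's condition $\alpha\le G_\ell/(2\Cd L)$, and they are more restrictive for large $T$.
Proposition~\ref{prop:counter} shows that the original condition is insufficient. We do not claim that our radii are the largest possible.
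\end{itemize}
\end{remark}

We now count the queries $Q=NT$. The corollaries allow any $N\le4d$, in which case $D\le10d$.
This includes $N=4$. It also includes Ye's choice of $N$ under the condition $d\ge\log(40NT)$ imposed there.

\begin{corollary}\label{cor:sc}
Let Assumptions~\ref{ass:L}--\ref{ass:G} hold. Take $N\le4d$, $\eta_t=\norm{\g_t}/(2\mu t)$,
\[
\alpha\le\frac{\mu\varepsilon}{15000LdG_u},\qquad T=\max\Big\{4,\Big\lceil\frac{100\,dLG_u^2}{N\mu^2\varepsilon}\Big\rceil\Big\}.
\]
Then $f(\x_T)-f^*\le\varepsilon$ with probability at least $0.8$, and $Q\le\frac{100\,dLG_u^2}{\mu^2\varepsilon}+4N$.
\end{corollary}

\begin{proof}
Each term in \eqref{eq:sc} is at most $\varepsilon/10$. Apply Markov's inequality.
\end{proof}

\begin{corollary}\label{cor:nc}
Let Assumptions~\ref{ass:L} and~\ref{ass:G} hold, with $\Delta_1>0$. Take $N\le4d$,
\[
\alpha\le\frac{\varepsilon}{15000LdG_u},\qquad
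T=\Big\lceil\frac{4000\,dLG_u^2\Delta_1}{N\varepsilon^2}\Big\rceil,\qquad
\eta_t=\frac{\norm{\g_t}}{2G_u}\sqrt{\frac{N\Delta_1}{TLD}} .
\]
Then $\frac1T\sum_{t=1}^T\norm{\nabla f(\x_t)}^2\le\varepsilon$ with probability at least $0.8$, and
$Q\le\frac{4000\,dLG_u^2\Delta_1}{\varepsilon^2}+N$.
\end{corollary}

\begin{proof}
The first two terms in \eqref{eq:nc} add up to $2G_u\sqrt{\Delta_1LD/(NT)}\le\varepsilon/10$, and the third is at most $\varepsilon/10$.
Apply Markov's inequality.
\end{proof}

\begin{remark}
The leading constants $100$ and $4000$ replace $750$ and $3\cdot180^2$ in \citet{ye}.
Here, as there, the direction uses only ranks, but the step length uses $\norm{\g_t}$, which a ranking does not reveal.
The results should be read with this extra scalar in mind.
\end{remark}

\section{Conclusion}

Ranking solves a linear minimization problem over the weight vectors.
This places the mean direction in a ball and near one point of its boundary, which controls the entire bias.
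The strongly convex and nonconvex query complexities of Algorithm~\ref{alg} then follow from the usual descent inequality,
provided the smoothing radius is chosen in accordance with the target accuracy.

\appendix

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}
A $d\times N$ matrix $\Ub$ with independent standard Gaussian entries satisfies $\EE\norm{\Ub}^2\le D$.
\end{lemma}

\begin{proof}
Gordon's bound states that $\EE\norm{\Ub}\le\sqrt d+\sqrt N$ \citep[Theorem~7.3.1]{vershynin}.
By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$
\citep[Section~3.7]{blm}. The spectral norm is such a function of the entries.
\end{proof}

\begin{lemma}
For every $N$ divisible by $4$, the constant $c=c_N$ satisfies $\kappa+\frac1{500}\le c_N\le3$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $c_N\le\sqrt{8/N}\,\EE\norm{\Xb}\le\sqrt8$.
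Next, $Nc_N/4$ is the expected maximum of $\ip{\bm\sigma,\Xb}$ over vectors $\bm\sigma\in\{0,\pm1\}^N$ with a quarter of their entries of each sign.
Such vectors can be concatenated, so $(M+N)c_{M+N}\ge Mc_M+Nc_N$.

By symmetry, $c_N$ is twice the average of the $N/4$ largest expected normal order statistics. The tables of \citet{harter} give, to five decimals per entry,
\[
c_4\approx2(1.02938),\qquad c_{16}\approx\tfrac12(1.76599+1.28474+0.99027+0.76317).
\]
Thus $c_4>2.05$ and $c_{16}>2.402$. The same tables give $c_{20},c_{24},c_{28}>2.42$.
Every admissible $N$ is a sum of fours, and every admissible $N\ge16$ is a sum of numbers from $\{16,20,24,28\}$.
\end{proof}

\section{Why the Original Statements Must Be Amended}\label{app:counter}

Nothing in this appendix is used in the proofs above.

\paragraph{The events.}
Ye's good event includes an event $\cE_{t,5}$ on which at least $N/4$ of $N$ standard Gaussians are at least $2$.
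By Markov's inequality, its probability is at most $4\Pr(\cN(0,1)\ge2)<0.1$.
For the parameters in Ye's corollaries, the theorems there assert a probability of at least $0.9$.

The events also restrict $N$. With Ye's radius, $\cE_{t,3}$, $\cE_{t,4}$ and $\cE_{t,5}$ together give
\[
\ip{\g_t,\db_t}/\norm{\g_t}\le-4+4\Cd L\alpha/G_\ell\le-2,
\]
while $\cE_{t,2}$ states that $\norm{\db_t}^2\le8\Cd/N$. They can therefore hold together only if $N\le2\Cd$.

\paragraph{The radius.}
No other choice of likely events can rescue the original radius, because the mean direction barely responds to oscillations on a scale much finer than $\alpha$.

\begin{proposition}\label{prop:counter}
Let $d=2$, let $N$ and $\delta$ be Ye's choices from Remark~\ref{rem:compare}, and let $\alpha=G_\ell/(2\Cd L)$.
For every large $T$ there are instances with $L=G_\ell=1$ and $G_u=\cO(1)$ of the following two kinds.
\begin{enumerate}
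\item[(a)] The second moment bound holds at every point, and with the step size of \eqref{eq:nc2},
$\frac1T\sum_t\EE\norm{\nabla f(\x_t)}^2=\Omega(T^{-2/3})$. Ye's bound is $\cO(T^{-5/6})$.
\item[(b)] Assumptions~\ref{ass:L}--\ref{ass:G} hold with $\mu=1/12$, and with the step size of Theorem~\ref{thm:sc},
$\EE f(\x_T)-f^*=\Omega(T^{-2/3})$. Ye's bound is $\cO(T^{-1})$.
\end{enumerate}
Both lower bounds persist after conditioning on any event of probability at least $1/2$.
\end{proposition}

\begin{proof}
The quantities $N$, $\log\frac1\delta$, $\Cd$ and $1/\alpha$ are all $\Theta(\log T)$.
In particular, $\EE[\norm{\db_t}^2\mid\x_t,\xi_t]=\cO(1)$ by Lemma~\ref{lem:dir}.
Write $\x=(s,y)$ and start at the origin. Put $a=T^{-1/3}$ and $p=2\pi a/\alpha$, so that $p^4\le1/T$ for large $T$.
For $0<\theta\le1$, the functions
\[
\psi_\pm(s,y)=\theta a^2\sin(s/a)\pm y
\]
are $1$-smooth, and their gradients have a common norm in $[1,\sqrt2]$.

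Suppose the oracle ranks by $\psi_+$ or $\psi_-$. Fix all entries of $\Ub$ except the first coordinate $Z$ of $\ub_i$.
Ties have probability zero, so we may regard $w_i$ as a $p$-periodic function of $Z$.
Shifting $Z$ by $\pm p$ gives $\EE[w_ie^{pZ}]=e^{p^2/2}\,\EE[w_i]=\EE[w_ie^{-pZ}]$, that is, $\EE[w_i\sinh(pZ)]=0$.
The power series of $\sinh$ and $p\le1$ now give
\[
|\EE[w_iZ]|=\Big|\EE\Big[w_i\Big(Z-\frac{\sinh(pZ)}p\Big)\Big]\Big|\le\frac{4p^2}N\,\EE\sinh|Z| .
\]
Summing over $i$, the first coordinate of the mean direction is $\cO(p^2)$.
By reflection, its second coordinates for $\psi_+$ and $\psi_-$ are opposite.
So the mean of $\norm{\g_t}\db_t$, averaged over the two signs, is $\cO(p^2)$ uniformly in $\x_t$.

(a) Let $f(\cdot;\xi)$ be $\psi_+$ or $\psi_-$ with equal probability, with $\theta=1$.
Then $f=a^2\sin(s/a)$, $\Delta_1=a^2$ and $G_u=\sqrt2$. Both $h$ and $R$ are $\Theta(a/\sqrt T)=\Theta(T^{-5/6})$.
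The increments of $s_t$ have conditional mean $\cO(hp^2)$ and conditional second moment $\cO(h^2)$.
Splitting $s_t$ into a martingale and a drift gives, for $t\le T$,
\[
\EE s_t^2=\cO(th^2+t^2h^2p^4)=\cO(a^2t/T).
\]
Hence $\EE s_t^2\le a^2/4$ for $t\le\gamma T$, where $\gamma>0$ is an absolute constant.
Since $\norm{\nabla f(\x_t)}^2=a^2\cos^2(s_t/a)\ge a^2-s_t^2$, the average is $\Omega(a^2)$.

(b) Let $\varphi(s)=s+\frac12\max\{s,0\}^2$, which is $1$-smooth with $\varphi'\ge1$.
Let $f(\cdot;\xi)$ be uniform on the six functions $\varphi(\pm s)$, $\varphi(\pm y)$, $\psi_\pm$, with $\theta=1/4$. Then
\[
f(\x)=\tfrac1{12}\big(\norm{\x}^2+a^2\sin(s/a)\big)
\]
is $\frac1{12}$-strongly convex. Its minimizer satisfies $\norm{\x^*}\ge\norm{\nabla f(\bm0)}=a/12$.
Each of the first four functions ranks points exactly as its linearization does.
For these, Lemma~\ref{lem:dir} applied to the linearization, with $L=0$, gives $\norm{\g}\mb=-c\,\g$.
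Their gradients add up to $\x$, so
\[
\EE\big[\norm{\g_t}\db_t\mid\x_t\big]=-\tfrac c6\,\x_t+\cO(p^2).
\]
Let $e_t=\EE\norm{\x_t}^2$. Using $h_t=6/t$, $\norm{\g_t}^2=\cO(1+\norm{\x_t}^2)$, $c\ge2$ and $p^4\le1/t$, we obtain
\[
e_{t+1}\le\Big(1-\frac{2c}t\Big)e_t+\cO\Big(\frac{p^2\sqrt{e_t}}t+\frac{1+e_t}{t^2}\Big)
\le\Big(1-\frac3t+\cO(t^{-2})\Big)e_t+\cO(t^{-2}).
\]
After a bounded number of steps the factor in front of $e_t$ is at most $1-2/t$, and induction gives $e_t=\cO(1/t)$ for $t\le T$.
Thus Assumption~\ref{ass:G} holds with $G_u=\cO(1)$, and $\max\{U_s,\Delta_1\}=\cO(1)$. On the other hand,
\[
\EE f(\x_T)-f^*\ge\tfrac\mu2\,\EE\norm{\x_T-\x^*}^2\ge\tfrac\mu2\big(\tfrac12\norm{\x^*}^2-e_T\big)=\Omega(a^2).
\]

Conditioning on an event of probability at least $1/2$ at most doubles $\EE s_t^2$ and $e_T$, which leaves both lower bounds intact.
\end{proof}

\end{document}
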